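\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{sectsty}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Gb}{\overline{G}}

\title{Necessary and Sufficient Correlation for Assortative Matching\\ in Balanced Mallows Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When $n$ men and $n$ women have independent Mallows preferences with fixed coefficients, all stable matchings are known to be asymptotically assortative. We let the coefficients $\phi_m,\phi_w\in(0,1)$ depend arbitrarily on $n$ and give necessary and sufficient conditions for assortative matching. For a common coefficient $\phi$, the largest quantile gap between spouses vanishes if and only if $n(1-\phi)/\log n\to\infty$, and the same condition decides whether the average gap vanishes in all stable matchings. Under deferred acceptance, however, the average gap vanishes if and only if $n(1-\phi)/\log\log n\to\infty$. We also solve all three problems for unequal coefficients. For fixed coefficients, the largest rank gap in every stable matching is asymptotic to $\log n/\log(1/\max\{\phi_m,\phi_w\})$ with high probability.
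\end{abstract}

\section{Introduction and Literature}

In the marriage model of \citet{gs}, unanimous rankings force people of equal rank to marry, while uniformly random rankings produce no sorting at all. The Mallows distribution joins these two cases through a coefficient $\phi$, which equals $0$ in the first and $1$ in the second. \citet{wang} proved that any fixed $\phi<1$ behaves like the first case: with high probability, the ranks of stably matched spouses differ by $O(\log n)$, so their quantile gap vanishes. The passage from sorting to its absence must therefore take place as $\phi\to1$. This paper locates it.
\medskip

Earlier work bounds the transition from both sides. Wang's proof combines a displacement bound of \citet{bp} with a deterministic inequality of \citet{hs}. Although it is stated for fixed coefficients, it extends to the case where $n(1-\phi)/\log n\to\infty$ for both sexes. In the other direction, \citet{abstz} found that the male-optimal matching is not assortative in a related model with finitely many tiers of constant popularity. Two further papers study correlated preferences with other aims. \citet{hlm} count stable matchings for a fixed Mallows coefficient, and \citet{gmm} bound the spread of a person's stable partners.
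\medskip

Our results concern balanced markets whose coefficients $\phi_m,\phi_w\in(0,1)$ are arbitrary functions of $n$. Let $\lambda$ be the smaller and $\Lambda$ the larger of $\lambda_m=\log(1/\phi_m)$ and $\lambda_w=\log(1/\phi_w)$. Theorem \ref{thm:max} shows that the conclusion of Wang's theorem holds if and only if $n\lambda/\log n\to\infty$. For bounded $\lambda$, it shows that the largest rank gap has order $\min\{n,\lambda^{-1}\log n\}$ in every stable matching, with leading constant $1$ if also $\lambda\ge n^{-o(1)}$. The order of the upper bound is essentially Wang's. The lower bounds and the constant are new.
\medskip

The largest gap can be caused by a single unusual couple, so we also ask when most couples are sorted. Theorem \ref{thm:avg} shows that the average quantile gap vanishes in all stable matchings if and only if $n\lambda\to\infty$ and $n\Lambda/\log n\to\infty$. Only one side needs the logarithm. Theorem \ref{thm:da} gives the corresponding criterion for the male-optimal matching. If $\lambda_w\ge\lambda_m$, it replaces $\log n$ by $\log\log n$. Consequently there is a range of correlations in which both extreme stable matchings are sorted and an intermediate one is not, and another in which sorting depends on who proposes.
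\medskip

The proofs build on several existing ideas. Our main tool is a Mallows analogue of the integral formula of \citet{knuth} for the probability that a matching is stable. That formula was developed by \citet{p89,p92} and applied to logit preferences by \citet{abz}. The product measures in our version are the blocking measures of the asymmetric exclusion process, whose connection with the Mallows distribution is known (see \citealp{bc}). Proposition \ref{prop:cells} is a local form of the hyperbola law of \citet{p92}, in the spirit of the large-market equations of \citet{menzel}. The upper bound on the largest gap uses counting arguments like those of \citet{hs} and \citet{hlm}. The comparison of deferred acceptance with coupon collecting is due to \citet{wilson}, and the role of the least popular women in it was observed by \citet{abstz}.

\section{Setup and Notation}

Men $i\in[n]=\{1,\dots,n\}$ and women $j\in[n]$ are named by their rank in the central order, with $1$ the best. Intervals of agents are intervals of integers. The distribution $F_{\phi,n}$ of \citet{mallows} gives each ordering of $[n]$ a probability proportional to $\phi^{\mathrm{inv}}$, where $\mathrm{inv}$ is the number of pairs listed against the central order. Men's lists have law $F_{\phi_m,n}$, women's lists have law $F_{\phi_w,n}$, and all lists are independent. Throughout, $\phi_m,\phi_w\in(0,1)$ may depend on $n$, and
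\[
\lambda_m=\log(1/\phi_m),\qquad \lambda_w=\log(1/\phi_w),\qquad \lambda=\min\{\lambda_m,\lambda_w\},\qquad \Lambda=\max\{\lambda_m,\lambda_w\}.
\]

A matching is a bijection $\mu$ from men to women. It is stable if there is no blocking pair, that is, no $(i,j)$ with $j\succ_i\mu(i)$ and $i\succ_j\mu^{-1}(j)$. Let $\mathcal S$ be the set of stable matchings. The largest and average rank gaps of $\mu$ are
\[
G(\mu)=\max_i|\mu(i)-i|,\qquad \Gb(\mu)=\frac1n\sum_i|\mu(i)-i|.
\]
Dividing by $n$ gives the quantile gaps. We call $\mu$ \emph{assortative on average} if $\Gb(\mu)/n\to0$ in probability. We write ``whp'' for ``with probability tending to $1$'', and always take $n$ large.
\medskip

We use three published facts.
\begin{enumerate}
\item[(F1)] Deferred acceptance with men proposing ends when the last woman receives her first proposal. Whatever the order of proposals and rejections, nobody is rejected by a stable partner, and the result is the male-optimal stable matching $\mu_M$. With women proposing, the result is the female-optimal one, $\mu_W$ \citep{gs,gi}.
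\item[(F2)] There is a sequence of stable matchings from $\mu_M$ to $\mu_W$ in which each step $\mu\to\mu'$ eliminates a rotation. In such a step, each man who changes partner moves to the first woman on his list who strictly prefers him to her $\mu$-husband \citep[Section 2.5]{gi}. In particular,
\begin{equation}\label{eq:cross}
\text{no pair $(i,j)$ has $j\succ_i\mu'(i)$ and $i\succ_j\mu^{-1}(j)$.}
\end{equation}
\item[(F3)] There is an absolute constant $C_0$ such that $|\mathcal S|\le C_0^n$ for all preferences \citep{kow}.
\end{enumerate}

\section{Stable Matching under Weak Correlation}

\subsection{Preliminaries}

A Mallows list can be drawn from the top down. At each step, the $t$-th smallest remaining item is chosen with probability proportional to $\phi^{t-1}$, since this choice creates $t-1$ inversions. The following consequences are standard.

\begin{lemma}\label{lem:basic}
Consider a list with law $F_{\phi,n}$.
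\begin{enumerate}
\item[(a)] Its restriction to an interval is Mallows with coefficient $\phi$.
\item[(b)] Condition on an initial segment, let $A$ be a set of items not yet drawn, and let $\pi(j)$ be the probability that $j$ is the first member of $A$ drawn. Then $\phi^{j'-j}\pi(j)\le\pi(j')\le\phi\,\pi(j)$ for $j<j'$ in $A$.
\item[(c)] For $d\ge1$, item $j+d$ precedes item $j$ with probability at most $d\phi^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
While $j<j'$ both remain, the chance of drawing $j'$ is $\phi^r$ times that of drawing $j$, where $r\in[1,j'-j]$ counts the remaining items in $(j,j']$. This gives (a) and (b). For (c), restrict to $[j,j+d]$. Each draw misses $j$ with probability at most $\phi$. After $t$ draws that miss both ends, $j+d$ is drawn with probability at most $\phi^{d-t}$. Now sum over $0\le t<d$.
\end{proof}

Stability depends only on the set of people whom each agent prefers to his or her spouse. The next lemma shows that the members of this set are chosen independently once we condition on a single real number. Let $\sigma(x)=1/(1+e^{-x})$.

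\begin{lemma}\label{lem:threshold}
Let $U$ be the set of items preceding a given item $j$ in a list with law $F_{\phi,n}$, where $\phi=e^{-\ell}$. Put $p_t(a)=\sigma(\ell(a-t))$. Then $U$ has the following law. Draw $a\in\mathbb R$ with density $p_{j-1}(a)-p_j(a)$. Given $a$, include each $s<j$ with probability $p_{s-1}(a)$ and each $s>j$ with probability $p_s(a)$, independently.
\end{lemma}

\begin{proof}
For $S\subseteq[n]\setminus\{j\}$, let $e(S,j)=j-1+\sum_{s\in S}s-|S\cap[1,j)|$. If $U=S$, the number of inversions between the three groups $S$, $\{j\}$ and the rest is $e(S,j)-|S|(|S|+1)/2$. Summing over the orders within the groups gives $\Pp(U=S)=c_{|S|}\phi^{e(S,j)}$, where the constants $c_r$ do not depend on $j$. Substituting $x=e^{\ell a}$, the proposed law gives $S$ the probability
\[
\phi^{e(S,j)}\,\frac{1-\phi}{\ell}\int_0^\infty\frac{x^{|S|}\,dx}{\prod_{t=0}^n(1+x\phi^t)},
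\]
which has the same form. The constants $c_r$ are determined by the identities $\sum_j\Pp(|U|=r)=1$ for $0\le r<n$, which say that each position holds one item. It remains to check these identities for the proposed law.

For $0<z<1$, let $g_t=1-(1-z)p_t$ and $\Phi=\prod_{t=1}^ng_t$. By telescoping,
\begin{align*}
\sum_j\mathbb E z^{|U|}&=\frac1{1-z}\int\prod_{t=0}^ng_t\sum_{j=1}^n\Big(\frac1{g_{j-1}}-\frac1{g_j}\Big)\,da\\
&=\frac1{1-z}\int\big(\Phi(a)-\Phi(a+1)\big)\,da=\frac{1-z^n}{1-z}.
\end{align*}
Comparing coefficients finishes the proof.
\end{proof}

We call $a$ a \emph{threshold}. Enlarge the probability space by sampling, for each agent and each potential spouse, a threshold from its conditional law given the corresponding set $U$. Different agents remain independent. When a matching is under discussion, $a_i$ and $b_j$ denote the thresholds of man $i$ and woman $j$ for their spouses, and we set
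\[
p_{ij}=\sigma(\lambda_m(a_i-j)),\qquad q_{ij}=\sigma(\lambda_w(b_j-i)).
\]
For any fixed set of disjoint couples, Lemma \ref{lem:threshold} gives
\begin{equation}\label{eq:knuth}
\Pp(\text{no two of their members block}\mid\text{their thresholds})\le\exp\Big(-\sum p_{ij}q_{ij}\Big),
\end{equation}
where the sum is over men and women from different couples of the set. In the notation of the lemma,
\begin{equation}\label{eq:density}
\ell(a-j)\ \text{ has density }\ \int_0^1\sigma'(x+\ell s)\,ds\le e^{\ell-|x|}.
\end{equation}
We will also use that $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz, and that $\sigma(x)\ge\frac12\min\{1,e^x\}$.
\medskip

For $E\subseteq[n]^2$, let $N(E)$ be the number of couples in $E$ and let $H(E)=\sum_{(i,j)\in E}p_{ij}q_{ij}$. Under weak correlation, stability forces these two measures to be close.

\begin{proposition}\label{prop:cells}
Suppose $\Lambda\le n^{-0.9}$. Divide $[n]$ into $K=\lceil n^{0.3}\rceil$ intervals, called cells, whose lengths differ by at most one. Whp every stable matching satisfies
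\[
\sum_{I,J\ \mathrm{cells}}|N(I\times J)-H(I\times J)|\le n^{0.93}.
\]
\end{proposition}

\begin{proof}
Let $\eta=n^{-0.2}$, so that $\Lambda$ times the length of a cell is $O(\eta)$. Define
\begin{gather*}
P_J(a)=\sigma(\lambda_m(a-\min J)),\qquad Q_I(b)=\sigma(\lambda_w(b-\min I)),\\
X_{IJ}=\sum_{i\in I}P_J(a_i),\qquad Y_{IJ}=\sum_{j\in J}Q_I(b_j),\qquad N_{IJ}=N(I\times J).
\end{gather*}
Then $H(I\times J)=e^{O(\eta)}X_{IJ}Y_{IJ}$. Round $X_{IJ}$ and $Y_{IJ}$ up to multiples $\hat X_{IJ}$ and $\hat Y_{IJ}$ of $n^{-2}$, and let $h_{IJ}=\hat X_{IJ}\hat Y_{IJ}=X_{IJ}Y_{IJ}+O(1/n)$. Call the triple of arrays $(N,\hat X,\hat Y)$ the type of the matching. There are $e^{O(K^2\log n)}$ types. We bound the expected number of stable matchings of a given type.

By Cauchy--Schwarz, the terms $P_J(a_i)Q_I(b_j)$ of the married pairs in $I\times J$ sum to at most $\sqrt{X_{IJ}Y_{IJ}}\le\eta X_{IJ}Y_{IJ}+1/\eta$. Since $K^2/\eta=O(\eta n)$, the bound \eqref{eq:knuth} is at most $\exp(O(\eta n)-\theta\sum h_{IJ})$ for a deterministic $\theta=1-O(\eta)$.

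Let $J(i)$ be the cell of $i$'s wife and $I(j)$ the cell of $j$'s husband. By \eqref{eq:density}, the joint density of the thresholds is at most
\[
e^{O(\eta n)}\prod_iP'_{J(i)}(a_i)\prod_jQ'_{I(j)}(b_j).
\]
Each pair of maps $J(\cdot),I(\cdot)$ with counts $N_{IJ}$ comes from exactly $\prod N_{IJ}!$ matchings. Put $s_{IJ}=N_{IJ}/\hat X_{IJ}$. For each cell $I$,
\[
\sum_J\int s_{IJ}P'_J(a)\exp\Big(-\sum_{J'}s_{IJ'}P_{J'}(a)\Big)\,da\le1,
\]
because the total integrand has the form $R'e^{-R}$ with $R\ge0$. Multiply these inequalities, one for each man. Keeping only maps with the given counts and thresholds with $X\le\hat X$, we get
\[
\sum_{J(\cdot)}\int_{X\le\hat X}\prod_iP'_{J(i)}(a_i)\,da\le\prod_{I,J}\Big(\frac{e\hat X_{IJ}}{N_{IJ}}\Big)^{N_{IJ}},
\]
where a power with exponent $0$ equals $1$. The same holds for the women. Dropping subscripts, the expected number of stable matchings of the given type is therefore at most
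\begin{align*}
e^{O(\eta n)}\prod N!\Big(\frac{e^2h}{N^2}\Big)^Ne^{-\theta h}
&\le e^{O(\eta n)}\prod\Big(\frac{e\theta h}{N}\Big)^Ne^{-\theta h}\\
&\le\exp\Big(O(n^{0.8})-\sum\big(\sqrt N-\sqrt{\theta h}\big)^2\Big).
\end{align*}
Here we used $N!\le en(N/e)^N$ and $N\log(u/N)\le2\sqrt{Nu}-2N$.

Summing over types, whp every stable matching has $\sum(\sqrt N-\sqrt{\theta h})^2\le n^{0.85}$. As $\sum N=n$, Cauchy--Schwarz gives $\sum|N-\theta h|\le3n^{0.925}$. Replacing $\theta h$ by $H$ changes this sum by $O(\eta n)$.
\end{proof}

Next we show that a matching cannot be sorted if, in some part of the market, both sexes do much better than their central rank suggests.

\begin{lemma}\label{lem:mix}
Suppose $\Lambda\le1$. Fix $\varepsilon\in(0,1)$, let $k=\lfloor\varepsilon n\rfloor$, and let $(z,z+k]\subseteq[n]$ be a deterministic interval. There is $\delta=\delta(\varepsilon)>0$ such that whp the following holds for every $\mu\in\mathcal S$. If at least $4k/5$ men and at least $4k/5$ women of the interval have thresholds at most $z$, then $\Gb(\mu)\ge\delta n$.
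\end{lemma}

\begin{proof}
If $\Gb(\mu)<\delta n$, at most $\sqrt\delta n$ couples have a gap above $\sqrt\delta n$. For small $\delta$, a counterexample thus contains $r=\lceil k/2\rceil$ couples inside the interval, with gaps at most $\sqrt\delta n$ and all thresholds at most $z$. There are at most $2^k(3\sqrt\delta n)^r$ choices for these couples. Fix one, and for its members put
\[
u_i=e^{\lambda_m(a_i-z)-\lambda_w(i-z)},\qquad v_j=e^{\lambda_w(b_j-z)-\lambda_m(j-z)}.
\]
Then $u_iv_j=e^{\lambda_m(a_i-j)}e^{\lambda_w(b_j-i)}$. By \eqref{eq:density}, the pair $(u_i,v_j)$ of each couple has joint density at most $e^2$. When the thresholds are at most $z$, all $u_i,v_j$ lie in $(0,1]$ and $p_{ij}q_{ij}\ge u_iv_j/4$.

Write $s=\sum u_i$ and $t=\sum v_j$. By \eqref{eq:knuth}, the probability that the thresholds are at most $z$ and no pair blocks is at most
\[
e^{2r}\int_0^r\!\!\int_0^r\frac{(st)^{r-1}}{(r-1)!^2}\,e^{-(st-r)/4}\,ds\,dt\le\frac{e^{3r}r^24^{r-1}}{(r-1)!}.
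\]
The union bound is at most $(C\sqrt\delta/\varepsilon)^r$ for an absolute constant $C$. This tends to $0$ if $\delta$ is small.
\end{proof}

We will mostly apply this lemma at the bottom of the market. For fixed $\varepsilon\in(0,1)$, let
\[
k=\lfloor\varepsilon n\rfloor,\qquad B=(n-k,n],\qquad \kappa=e^{\Lambda k},\qquad t_0=\lfloor k/(5\kappa)\rfloor.
\]
Let $x_i(\mu)$ be the number of women in $B$ whom man $i$ prefers to his wife, and $y_j(\mu)$ the number of men in $B$ whom woman $j$ prefers to her husband. By Lemma \ref{lem:basic}(b), a remaining member of $B$ is never more than $\kappa$ times as likely to be drawn as any other remaining item.

\begin{lemma}\label{lem:bottom}
Suppose $\kappa\le n^{0.01}$, and let $s=s(n)\ge2$ be an integer with $s/(\kappa^3\log s)\to\infty$. Whp the following statements hold, as do those with the sexes exchanged.
\begin{enumerate}
\item[(a)] In every matching, every man has $x_i\ge\frac k2\sigma(\lambda_m(a_i-n))-\log^2n$. In particular, $x_i\le t_0$ implies $a_i\le n-k$.
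\item[(b)] $k\log n/(5\kappa)-k\le\sum_ix_i(\mu_M)\le2\kappa n\log n$.
\item[(c)] If matchings $\mu,\mu'$ satisfy \eqref{eq:cross} and $\sum_ix_i(\mu')\ge10sn$, then at least $4k/5$ women of $B$ have $y_j(\mu)\le t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a man and a potential wife. Given his threshold $a_i$, the count $x_i$ is a sum of independent indicators with mean at least $(k-1)\sigma(\lambda_m(a_i-n))$. A Chernoff bound and a union bound over the $n^2$ pairs give the inequality. If $a_i>n-k$, its right side is at least $k/(4\kappa)-\log^2n>t_0$.
\medskip

(b) Run deferred acceptance, drawing the men's lists as they are needed. The number of proposals to $B$ is $k+\sum_ix_i(\mu_M)$. Until a given woman $j$ receives a proposal, each proposal to $B\cup\{j\}$ goes to her with conditional probability at least $1/(\kappa n)$. The chance that $\lceil2\kappa n\log n\rceil$ such proposals all miss her is at most $n^{-2}$. A union bound over $j$ and (F1) give the upper bound.

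For the lower bound, suspend a man once he has made at least $k/2$ proposals to $B$, and run the algorithm as far as possible. If at least $\sqrt n$ men are suspended, there have already been enough proposals. Otherwise the number $u$ of women in $B$ with no proposal has fallen below $\sqrt n$. Each proposal to $B$ lowers $u$ with conditional probability at most $2\kappa u/k$. The number of proposals needed can thus be coupled to be at least a sum of independent geometric variables with means $k/(2\kappa u)$, for $\sqrt n\le u\le k/(2\kappa)$. This sum has mean at least $0.24(k/\kappa)\log n$ and variance $o(k^2/\kappa^2)$, so Chebyshev's inequality applies.
\medskip

(c) If the claim fails, there is a set $A\subseteq B$ of at least $k/5$ women with $y_j(\mu)>t_0$. There are also integers $0\le d_i\le\min\{x_i(\mu'),\lceil k/10\rceil\}$ with sum $sn$. The number of possible choices of $A$ and $(d_i)$ is $e^{O(n\log s)}$. Fix one.

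Let $R_j$ be the set of men $i$ who have $j$ among their first $d_i$ women of $B$. Each of these $sn$ draws lands in $A$ with conditional probability at least $1/(10\kappa)$. Hence $\sum_{j\in A}|R_j|\ge sn/(20\kappa)$, except with probability $e^{-sn/(80\kappa)}$.

By \eqref{eq:cross}, for each $j\in A$ the first $t_0$ members of $B\cup R_j$ on her list must avoid $R_j$. Given the men's lists and her earlier misses, each such draw hits $R_j$ with probability at least $|R_j|/(\kappa n)$. So the fixed choice succeeds with probability at most
\[
e^{-sn/(80\kappa)}+e^{-st_0/(20\kappa^2)}.
\]
Both exponents are of larger order than $n\log s$, and the union bound tends to $0$.
\end{proof}

\subsection{Assortative Matching}

Our first theorem determines exactly when every couple is sorted.

\begin{theorem}\label{thm:max}
In the balanced Mallows market, $\max_{\mu\in\mathcal S}G(\mu)/n\to0$ in probability if and only if $n\lambda/\log n\to\infty$. More precisely, whp every $\mu\in\mathcal S$ satisfies:
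\begin{enumerate}
\item[(a)] $G(\mu)\le8\lambda^{-1}\log n$;
\item[(b)] $G(\mu)\ge c\min\{n,\lambda^{-1}\log n\}$ with $c=10^{-4}$, provided that $\lambda=O(1)$;
\item[(c)] $|\lambda G(\mu)/\log n-1|\le\gamma$ for any fixed $\gamma>0$, provided that $n^{-o(1)}\le\lambda=O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from (a), and from (b) applied along a subsequence on which $n\lambda=O(\log n)$. We may assume $\gamma<1/2$.
\medskip

\emph{Upper bounds.} Let $\mu$ be stable with $G(\mu)=d\ge1$. Up to exchanging the sexes, some man $i$ has wife $j=i+d$. Let $s\le j$ be the smallest index of a woman whom he does not strictly prefer to $j$. If $s\le i$, he inverts a pair $(s,j)$ at distance at least $d$.

If $s>i$, the women $1,\dots,s-1$ all have husbands whom they prefer to $i$. These $s-1$ men differ from $i$, so some woman $j'<s$ has a husband $i'\ge s$, and $i'-j'\le d$. Given $i$ and $d$, there are at most $d^3$ choices of $(s,i',j')$. By Lemma \ref{lem:basic}(c), the probability that $i$ weakly prefers $j$ to $s$ and $j'$ prefers $i'$ to $i$ is at most $de^{-\lambda(j-s)}\cdot2de^{-\lambda(s-i)}=2d^2e^{-\lambda d}$.

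Summing over both cases and both sexes,
\[
\Pp\Big(\max_{\mu\in\mathcal S}G(\mu)\ge D\Big)\le6n\sum_{D\le d\le n}d^5e^{-\lambda d}.
\]
For $D=8\lambda^{-1}\log n$ this is at most $6/n$. For $D=(1+\gamma)\lambda^{-1}\log n$ it is $O(n^{-\gamma/2}\lambda^{-6})$. This proves (a) and the upper bound in (c). For the lower bounds, assume by symmetry that $\lambda=\lambda_m$.
\medskip

\emph{Lower bound in (c).} Let $D=\lfloor(1-\gamma)\lambda^{-1}\log n\rfloor$ and $h=\lceil\gamma\log n/(4\lambda)\rceil$, so that $2h\le D=n^{o(1)}$. For a window $V=[i-3D,i+3D]\subseteq[n]$, consider the event that
\begin{itemize}
\item man $i$'s favorite woman in $[i-2h,i+3D]$ is $j=i+D+h$, and
\item no other agent of $V$ inverts two members of $V$ at distance $h$ or more.
\end{itemize}
By Lemma \ref{lem:basic}, its probability is at least
\[
\frac{e^{-\lambda(D+3h)}}{6D+1}\big(1-O(D^4e^{-\lambda h})\big)=n^{-1+\gamma/4-o(1)}.
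\]
There are $n^{1-o(1)}$ disjoint windows and their events are independent, so whp one of them occurs.

Suppose then that $\mu$ is stable with $G(\mu)\le D$. If $\mu(i)<i-2h$, woman $\mu(i)$ prefers every man $i'\in[i-2D,i-h]$ to $i$. Each of them prefers his wife to her, so $\mu(i')<\mu(i)+h<i-h$. Men $i'<i-2D$ also have $\mu(i')<i-h$. This matches $i-h$ men to $i-h-1$ women, which is impossible. Hence $\mu(i)\in[i-2h,i+D]$, and $i$ prefers $j$ to his wife. The husband of $j$ lies in $[i+h,i+3D]$, so $(i,j)$ blocks, a contradiction.
\medskip

\emph{Proof of (b) when $\Lambda>n^{-0.9}$.} Now let $D=\lceil c\min\{n,\lambda^{-1}\log n\}\rceil$, so that $e^{\lambda D}\le n^{2c}$. Say that a man $i\in(D,n-2D]$ targets $j$ if $j>i+D$ and $j$ is his favorite in $[i-D,i+2D]$. Each woman in $(3D,n-D]$ can be targeted by $D$ men, and each does so independently with probability at least $n^{-6c}/(4D)$. The number of targeted women therefore has mean at least $n^{1-6c}/16$. Changing one man's list changes it by at most one, so its variance is at most $n$ by the Efron--Stein inequality. Whp it exceeds $n^{0.95}$.

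For each targeted woman $j$, choose a man $i$ who targets her. By Lemma \ref{lem:basic}(b), she prefers him to all men in $[j-D,n]$ with probability at least $1-\phi_w\ge n^{-0.9}/2$, independently of the other women. Whp this happens for some $j$, and then $(i,j)$ blocks every matching with $G\le D$.
\medskip

\emph{Proof of (b) when $\Lambda\le n^{-0.9}$.} Keep the same $D$, which is now at least $cn^{0.9}$. Suppose that a stable $\mu$ has $G(\mu)\le D$ and satisfies the conclusion of Proposition \ref{prop:cells}. Merge the cells into consecutive intervals $M_1,\dots,M_R$ with lengths in $[D,3D]$. Then $R\ge n/(3D)\ge2500$. For $1<r<R$, let $W_r=M_{r-1}\cup M_r\cup M_{r+1}$, which contains the wives of $M_r$, and put
\[
X_r=\sum_{i\in M_r}\sigma(\lambda_m(a_i-\min W_r)),\qquad Y_r=\sum_{j\in W_r}\sigma(\lambda_w(b_j-\min M_r)).
\]
Since $\sigma$ is increasing and $\log\sigma$ is $1$-Lipschitz, for $1<r<R-3$ we have
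\[
H(M_r\times W_r)\le X_rY_r,\qquad H(M_r\times W_{r+3})\ge e^{-18\lambda D}X_rY_{r+3}.
\]
On the other hand, $N(M_r\times W_r)\ge D$ and $N(M_r\times W_{r+3})=0$.

Call $r$ good if the terms with $I\subseteq M_r$ contribute at most $Dn^{-0.06}$ to the sum in Proposition \ref{prop:cells}. At most $3Rn^{-0.01}$ indices are not good, so $(1,R-3)$ contains $100$ consecutive good indices. For each of them $X_rY_r\ge D/2$. As $X_r\le3D$, we obtain
\[
1/6\le Y_r\le n,\qquad Y_{r+3}\le2n^{36c-0.06}\,Y_r\le n^{-0.05}\,Y_r.
\]
Applying the second inequality $21$ times contradicts the first.
\end{proof}

The largest gap is thus governed by the less correlated side alone. For the average gap, strong correlation on one side can make up for weak correlation on the other.

\begin{theorem}\label{thm:avg}
In the balanced Mallows market, $\max_{\mu\in\mathcal S}\Gb(\mu)/n\to0$ in probability if and only if
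\[
n\lambda\to\infty\qquad\text{and}\qquad n\Lambda/\log n\to\infty.
\]
More precisely:
\begin{enumerate}
\item[(a)] $\mathbb E\max_{\mu\in\mathcal S}\Gb(\mu)\le2\lambda^{-1}+10\Lambda^{-1}\log n+1$.
\item[(b)] If $n\lambda=O(1)$, there is $\delta>0$ such that whp every $\mu\in\mathcal S$ has $\Gb(\mu)\ge\delta n$.
\item[(c)] If $n\Lambda=O(\log n)$, there is $\delta>0$ such that whp some $\mu\in\mathcal S$ has $\Gb(\mu)\ge\delta n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The criterion follows from (a)--(c) by passing to subsequences. Assume $\lambda=\lambda_m$.
\medskip

(a) Let $D=\lceil5\Lambda^{-1}\log n\rceil$. By Lemma \ref{lem:basic}(c), with probability at least $1-1/n$ no woman inverts two men at distance $D$ or more. Condition on women's lists with this property and fix a man $i$. Run deferred acceptance with women proposing, but let $i$ postpone all his rejections. The set $A$ of women he holds when the process halts does not depend on his list. Every other woman is held by a distinct man whom she prefers to $i$, so at most $i+D-2$ women lie outside $A$.

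By (F1), each woman of $A$ weakly prefers $i$ to all her stable partners. Hence $i$ weakly prefers each of his stable partners to every woman of $A$. If he has a stable partner with index above $t$, his favorite in $A\cup(t,n]$ is therefore in $(t,n]$. By Lemma \ref{lem:basic}(b), the probabilities that successive members of this set are his favorite decrease by a factor $\phi_m$ or smaller. So the event has probability at most
\[
\phi_m^{|A\cap[1,t]|}\le\min\{1,\phi_m^{\,t-i-D+2}\}.
\]
Summing over $t\ge i$ bounds the conditional mean of $\max_{\mu\in\mathcal S}(\mu(i)-i)_+$ by $D-1+1/\lambda$. Since $\sum_i|\mu(i)-i|=2\sum_i(\mu(i)-i)_+$ and $\Gb\le n$, this proves (a).
\medskip

(b) Suppose $n\lambda\le C$. Given the women's lists, a fixed $\mu$ is stable exactly when each man ranks his wife above all women who prefer him to their husbands. By Lemma \ref{lem:basic}(b), each man does so with at most $e^C$ times the probability he would have under a uniform list. If all men have uniform lists, the market is invariant under renaming the women. All matchings are then equally likely to be stable, and by (F3) their common probability is at most $C_0^n/n!$. In our market, therefore, $\Pp(\mu\in\mathcal S)\le(e^CC_0)^n/n!$. The number of matchings with $\Gb\le\delta n$ is at most
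\[
e^n\Big(\sum_{d\in\mathbb Z}e^{-|d|/(\delta n)}\Big)^n\le e^n(1+2\delta n)^n,
\]
so the union bound tends to $0$ for small $\delta$.
\medskip

(c) Choose $\varepsilon$ so that $\kappa\le n^{0.01}$, and apply Lemma \ref{lem:bottom} with $s=\lceil\sqrt n\rceil$. Let $\mu$ be the last matching in the sequence of (F2) with $\sum_ix_i(\mu)<10sn$. It exists because $\mu_M$ qualifies, by Lemma \ref{lem:bottom}(b). All but $o(n)$ men have $x_i(\mu)\le t_0$.

Moreover, at least $4k/5$ women of $B$ have $y_j(\mu)\le t_0$. If $\mu\ne\mu_W$, this is Lemma \ref{lem:bottom}(c) applied to $\mu$ and its successor. If $\mu=\mu_W$, it follows from Lemma \ref{lem:bottom}(b) with the sexes exchanged. By Lemma \ref{lem:bottom}(a), all these men and women have thresholds at most $n-k$. Lemma \ref{lem:mix} now gives $\Gb(\mu)\ge\delta n$.
\end{proof}

\subsection{The Proposing Side}

The unsorted matching found in Theorem \ref{thm:avg}(c) need not be one that deferred acceptance produces. The outcome of that algorithm obeys a different criterion.

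\begin{theorem}\label{thm:da}
In the balanced Mallows market, $\mu_M$ is assortative on average if and only if
\[
n\lambda\to\infty,\qquad\frac{n\Lambda}{\log\log n}\to\infty,\qquad\text{and}\qquad\min\Big\{1-\frac{\lambda_w}{\Lambda},\ \frac{\log n}{n\Lambda}\Big\}\to0.
\]
The same holds for $\mu_W$ with $\lambda_m$ in place of $\lambda_w$.
\end{theorem}

The iterated logarithm comes from the bottom of the market. Coupon collecting gives even the least popular women about $\log n$ proposals each. Sorting requires the differences in popularity, which are exponential in $n\Lambda$, to outweigh this factor.

\begin{proof}
\emph{Step 1: the first two conditions are necessary.} For the first, use Theorem \ref{thm:avg}(b). If the second fails, pass to a subsequence on which $n\Lambda=O(\log\log n)$. Choose $\varepsilon$ so that $\kappa\le(\log n)^{0.1}$, and apply Lemma \ref{lem:bottom} with $s=\lceil(\log n)^{0.8}\rceil$. By part (b), all but $o(n)$ men have $x_i(\mu_M)\le t_0$, and $\sum_ix_i(\mu_M)\ge10sn$. By part (c) with $\mu=\mu'=\mu_M$, at least $4k/5$ women of $B$ have $y_j(\mu_M)\le t_0$. Part (a) and Lemma \ref{lem:mix} give $\Gb(\mu_M)\ge\delta n$ whp.
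\medskip

From now on assume the first two conditions, and write $\beta=n\Lambda$. Passing to subsequences, we may assume that
\[
\tau_n=\frac{\log n}{\beta}\to\tau\in[0,\infty],\qquad\frac{\lambda_m}{\Lambda}\to\rho_m,\qquad\frac{\lambda_w}{\Lambda}\to\rho_w.
\]
If $\tau=0$, Theorem \ref{thm:avg} shows that $\mu_M$ is assortative on average. So let $\tau>0$, which implies $\beta=O(\log n)$. We must show that $\mu_M$ is assortative on average exactly when $\rho_w=1$.
\medskip

\emph{Step 2: estimates on the thresholds of $\mu_M$.} By Proposition \ref{prop:cells}, whp
\begin{equation}\label{eq:total}
\sum_{i,j}p_{ij}q_{ij}\le2n.
\end{equation}
For each fixed $\gamma>0$, whp all but $o(n)$ couples $(i,j)$ satisfy
\begin{align}
\lambda_m|j-a_i|+\lambda_w|i-b_j|&\le\log n+\gamma\beta,\label{eq:e1}\\
\lambda_m(j-a_i)&\le\log n+\gamma n\lambda_m,\label{eq:e2}\\
\lambda_m(n-a_i)&\ge\log n-\gamma\beta.\label{eq:e3}
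\end{align}
Indeed, by \eqref{eq:density}, the expected numbers of the $n^2$ potential couples that violate \eqref{eq:e1} and \eqref{eq:e2} are $O(ne^{-\gamma\beta}\log n)$ and $O(ne^{-\gamma n\lambda_m})$. Both are $o(n)$. For \eqref{eq:e3}, take $\varepsilon\le\gamma/2$ small enough for Lemma \ref{lem:bottom}. By part (b), all but $o(n)$ men have $x_i\le\kappa\log^2n$. By part (a), these men have $\sigma(\lambda_m(a_i-n))\le4\kappa\log^2n/k$. Hence $\lambda_m(n-a_i)\ge\log n-\varepsilon\beta-O(\log\log n)$, which gives \eqref{eq:e3}.

Place all markets on one probability space. Along a further subsequence, almost surely \eqref{eq:total} holds eventually and the exceptional fractions in \eqref{eq:e1}--\eqref{eq:e3} tend to $0$ for every rational $\gamma>0$. Fix such an outcome.
\medskip

\emph{Step 3: passage to a limit.} Attach to each couple $(i,j)$ the point $P=(u,v,\xi,\zeta)$ with
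\[
u=\frac in,\qquad v=\frac jn,\qquad\xi=\frac{\log n-\lambda_m(j-a_i)}{\beta},\qquad\zeta=\frac{\lambda_w(i-b_j)}{\beta}.
\]
By \eqref{eq:e1} and \eqref{eq:e3}, the empirical distributions of these points are tight. Take any subsequential weak limit, and let $T$ be its support. The same two estimates show that on $T$,
\begin{equation}\label{eq:support}
|\zeta|\le\min\{\xi,2\tau-\xi\},\qquad\xi\le\rho_m(1-v).
\end{equation}
In particular $T$ is compact. Both $u$ and $v$ are uniform on $[0,1]$ under the limit. So for $z\in(0,1)$ and $\gamma>0$, the sets $\{v\le z\}$ and $\{u\ge z-\gamma\}$ meet in $T$. By compactness,
\begin{equation}\label{eq:straddle}
\text{for each $z\in(0,1)$, some $P'\in T$ has $v'\le z\le u'$.}
\end{equation}

If man $i$ belongs to a couple at $P$ and woman $j'$ to a couple at $P'$, then $\sigma(x)\ge\frac12\min\{1,e^x\}$ gives
\[
\frac{\log(4np_{ij'}q_{ij'})}{\beta}\ge\min\Big\{\tau_n,\ \xi+\frac{\lambda_m}{\Lambda}(v-v')\Big\}-\Big(\zeta'+\frac{\lambda_w}{\Lambda}(u-u')\Big)_+.
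\]
If the limit of the right side were positive at two points of $T$, then $np_{ij'}q_{ij'}$ would tend to infinity on a positive fraction of all pairs, contrary to \eqref{eq:total}. Therefore
\begin{equation}\label{eq:dual}
\big(\zeta'+\rho_w(u-u')\big)_+\ge\min\{\tau,\ \xi+\rho_m(v-v')\}\qquad\text{for all }P,P'\in T.
\end{equation}
Taking $P=P'$ gives $\zeta_+\ge\min\{\tau,\xi\}$. Together with \eqref{eq:support}, this rules out $\xi>\tau$ and then yields
\begin{equation}\label{eq:equal}
0\le\zeta=\xi\le\min\{\tau,\rho_m(1-v)\}\qquad\text{on }T.
\end{equation}

\emph{Step 4: sorting when $\rho_w=1$.} We show that $v\le u$ on $T$. As $u$ and $v$ have equal means, this forces $u=v$ under every weak limit, and hence $\Gb(\mu_M)/n\to0$.

First let $\rho_m>0$. By \eqref{eq:equal}, it suffices to show that $V=\xi+\rho_m(v-u)$ is nonpositive on $T$. Suppose not, and among the maximizers of $V$ choose $P$ with the largest $u$. Since $V\le\rho_m(1-u)$, the number $z=u+V/(2\rho_m)$ lies in $(u,1)$. Take $P'$ from \eqref{eq:straddle}. Then
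\[
\xi+\rho_m(v-v')=V+\rho_m(u-v')\ge V/2>0,\qquad\zeta'+u-u'<\tau.
\]
So \eqref{eq:dual} reduces to $\xi'+u-u'\ge V+\rho_m(u-v')$, that is,
\[
V'\ge V+(1-\rho_m)(u'-u)\ge V.
\]
Since $u'>u$, this contradicts the choice of $P$.

Now let $\rho_m=0$. Then $\zeta=0$ on $T$, so $b_j=i+o(n)$ for all but $o(n)$ couples $(i,j)$. Suppose some $P\in T$ has $v>u$. By \eqref{eq:straddle}, some $P'\in T$ has $u'>u$ and $v'<v$. For a small rational $\gamma>0$, we can then find $\gamma n$ couples $(i,j)$ near $P$ that satisfy \eqref{eq:e2}, and $\gamma n$ couples $(i',j')$ near $P'$, such that always $b_{j'}\ge i$ and $j'\le j-2\gamma n$. For all these pairs,
\[
np_{ij'}q_{ij'}\ge\tfrac n2\,\sigma(\gamma n\lambda_m-\log n)\to\infty,
\]
which contradicts \eqref{eq:total}.
\medskip

\emph{Step 5: no sorting when $\rho_w<1$.} Here $\rho_m=1$. Put
\[
s_0=\tfrac12\min\{1,\tau\},\qquad\varepsilon=\tfrac14(1-\rho_w)s_0,\qquad z=\lfloor(1-s_0)n\rfloor.
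\]
Suppose that $\mu_M$ is assortative on average. When choosing the subsequence in Step 2, we may also require that almost surely $\Gb(\mu_M)/n\to0$ and the conclusion of Lemma \ref{lem:mix} eventually holds for $(z,z+\lfloor\varepsilon n\rfloor]$.

Then $u=v$ on $T$, and by \eqref{eq:equal} the point $P=(1,1,0,0)$ lies in $T$. For $P'\in T$ with $v'\in[1-s_0,1-s_0+\varepsilon]$, the inequalities \eqref{eq:dual} and \eqref{eq:equal} give
\[
\zeta'\ge(1-\rho_w)(1-v')\ge3\varepsilon,\qquad\tau-\xi'\ge\tau-s_0\ge4\varepsilon.
\]
Since $\beta/\lambda_m$ and $\beta/\lambda_w$ are at least $n$, all but $o(n)$ of the couples with a member in the interval have $b_j\le i-2\varepsilon n$, $a_i\le j-2\varepsilon n$ and $|i-j|\le\varepsilon n$. Their thresholds are thus at most $z$. Lemma \ref{lem:mix} gives $\Gb(\mu_M)\ge\delta n$, a contradiction.
\end{proof}

For fixed coefficients, Wang's theorem shows that sorting does not depend on which stable matching is selected. Our last result shows two ways in which this fails under weaker correlation.

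\begin{corollary}
Suppose that $n\lambda/\log\log n\to\infty$ and $n\lambda=O(\log n)$.
\begin{enumerate}
\item[(a)] If $\lambda_m=\lambda_w$, then both $\mu_M$ and $\mu_W$ are assortative on average. Yet for some $\delta>0$, whp another stable matching has average quantile gap at least $\delta$.
\item[(b)] If $\lambda_w=\rho\lambda_m$ for a constant $\rho>1$, then $\mu_M$ is assortative on average and $\mu_W$ is not.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:da} to $\mu_M$ and to $\mu_W$. The second claim in (a) is Theorem \ref{thm:avg}(c).
\end{proof}

\end{document}
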